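# Three Solutions Are as Hard as Any Number: Complexity of Solutions Combination for Finite Constraint Languages

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimal combination asks for the best feasible solution that takes the value of each variable from one of $m$ given feasible solutions. We study it for every problem defined by a finite set of cost functions on a finite domain, applied to arbitrary tuples of variables. Either any number of solutions can be combined in polynomial time, or it is NP-complete to decide whether three solutions have a combination better than each of them. If linear costs are allowed, the first case holds only when the problem itself is polynomially solvable, and combining two solutions is either submodular minimization or NP-hard. For maximizing a nonnegative linear objective under a finite set of Boolean relations, with $m\ge3$ and P ≠ NP, we determine when the ratio $1/m$ obtained by selecting the best given solution is optimal. We show that it is optimal for the maximization form of the three-index axial assignment problem.

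**Keywords:** solutions combination; optimal recombination; valued constraint satisfaction; approximate algorithms; NP-hardness

**MSC:** 90C27; 90C59; 68Q17

## 1. Introduction

Heuristics for discrete optimization usually produce many feasible solutions. One can keep the best of them, or look for the best solution that can be assembled from their parts. The second approach is called optimal combination here. It appears as optimal recombination in genetic algorithms [1,2], as tour merging for the travelling salesman problem [3], and as fusion in computer vision [4].

Its complexity has mostly been studied for particular problems and for two solutions; see the survey [2]. Two solutions can be combined in polynomial time for maximum weight clique [5], and for set packing, set partitioning and 0–1 programs with two variables per inequality [6]. For the three-index axial assignment problem, Afraimovich and Emelin gave a linear-time algorithm for two solutions [7], proved NP-hardness for four, and left three open [8]. Their work raises two general questions. At what number of solutions does combination become hard? When can an efficient algorithm guarantee more than selection of the best solution?

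We study these questions for valued constraint problems, in which the objective and the constraints are built from a fixed finite *language* of cost functions on a finite domain. Without given solutions, their exact complexity is known [9–15] and their approximability is partly known [16,17]. For fixed $m$, one can write the values of the $m$ given solutions into the domain, so combination is either polynomial or NP-hard. However, this domain grows with $m$, and the argument does not say how the answer depends on $m$.

We prove the following results.

1. For every language, either arbitrarily many solutions can be combined in polynomial time, or it is NP-hard even to improve on the best of three (Theorem 4). The criterion is decidable. Thus hardness never starts at four or more solutions.
2. For languages with linear costs, combining three solutions is NP-hard unless the original problem is polynomially solvable (Corollary 1). Combining two is NP-hard unless an explicit submodularity condition holds, in which case it is polynomial (Theorems 2 and 5).
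3. For Boolean relations, nonnegative linear rewards and each $m\ge3$, we characterize the languages for which it is NP-hard to beat the ratio $1/m$ of selection (Theorem 6). The hardness extends to axial assignment (Corollary 2).
4. For relations on any finite domain and unbounded $m$, we determine when a constant fraction of the reward present in the given solutions can be collected efficiently, provided that some combination collects nearly all of it (Theorems 3 and 7).

Section 2 defines the problem and the main criterion. Section 3 gives the algorithms, and Section 4 proves the matching hardness results.

## 2. The Combination Problem

Let $D$ be a finite set with $|D|\ge2$. A *cost function* is a map $\varphi:D^r\to\mathbb Q\cup\{\infty\}$, and $\operatorname{dom}\varphi$ is the set where it is finite. A relation is identified with the function that is $0$ on it and $\infty$ elsewhere. A *language* $\Gamma$ is a fixed finite set of cost functions. An instance over $\Gamma$ is

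$$C(x)=\sum_j w_j\,\varphi_j\big(x(v_{j1}),\dots,x(v_{jr_j})\big)\to\min,\qquad x:V\to D.\tag{1}$$

Here $\varphi_j\in\Gamma$, the $v_{ji}\in V$ are arbitrary variables, the weights $w_j$ are nonnegative rationals, and $0\cdot\infty=\infty$. A solution is *feasible* if its cost is finite. We say that $\Gamma$ *has linear costs* if it contains all functions $D\to\{0,1\}$. Any rational sum $\sum_v c_v(x(v))$ can then be added to (1), up to a constant.

Let $x^1,\dots,x^m$ be feasible solutions, not necessarily distinct, called *parents*. A *combination* is a feasible solution satisfying

$$x(v)\in L(v)=\{x^1(v),\dots,x^m(v)\},\qquad v\in V.\tag{2}$$

We call $L(v)$ the *list* of $v$. Problem $Z_m(\Gamma)$ asks for a combination of minimum cost. In problem $Z_*(\Gamma)$ the number $m$ is part of the input.

Let $P_k$ be the set of *conservative polymorphisms* of arity $k$. These are the operations $f:D^k\to D$ that always return one of their arguments and, applied coordinatewise, preserve $\operatorname{dom}\varphi$ for every $\varphi\in\Gamma$. They include the projections $\pi_i$ and are closed under composition, that is, they form a clone. They map combinations to combinations.

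For a rational probability vector $\lambda=(\lambda_1,\dots,\lambda_k)$, call a distribution $\omega$ on $P_k$ *$\lambda$-improving* if

$$\sum_f\omega(f)\,\varphi\big(f(s^1,\dots,s^k)\big)\le\sum_i\lambda_i\varphi(s^i)\tag{3}$$

for all $\varphi\in\Gamma$ and $s^1,\dots,s^k\in\operatorname{dom}\varphi$. Let $S_\lambda$ be the union of the supports of these distributions. Taking $\omega(\pi_i)=\lambda_i$ shows that $\pi_i\in S_\lambda$ whenever $\lambda_i>0$. Put

$$S_3=S_{(1/3,1/3,1/3)},\qquad S_2=S_{(1,0)}.$$

For uniform $\lambda$, condition (3) is the usual definition of a fractional polymorphism. The set $S_2$ describes the ways in which one solution can borrow values from another without increasing its expected cost.

**Definition 1.** A pair $\{a,b\}$ of distinct elements of $D$ is *selective* if every operation in $S_3$ is a projection on it. The ordered pair $(a,b)$ is an *obstruction* if, in addition, $f(a,b)=a$ for every $f\in S_2$.

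Both properties can be decided by solving finitely many linear programs.

The *indicator instance* of arity $k$ [18] has variable set $D^k$, so its assignments are $k$-ary operations $f$. It has one term $\varphi(f(s^1,\dots,s^k))$ for each choice $c=(\varphi,s^1,\dots,s^k)$ in (3). With the $k$ projections as parents, its combinations are exactly the members of $P_k$. The next lemma adapts the duality argument of [19].

**Lemma 1.** *For every $\lambda$, the indicator instance has weights for which the set of optimal combinations is $S_\lambda$.*

**Proof of Lemma 1.** Put $A(f,c)=\varphi(f(s^1,\dots,s^k))-\sum_i\lambda_i\varphi(s^i)$. If $f_0\in P_k\setminus S_\lambda$, no vector $\omega\ge0$ with $\omega(f_0)=1$ satisfies $\sum_f\omega(f)A(f,c)\le0$ for all $c$. By Farkas' lemma there are rationals $y_c\ge0$ with $\sum_cy_cA(f,c)\ge0$ for all $f\in P_k$, strictly for $f_0$.

Add these vectors over all $f_0$ and use the sum as the weights. Then $C(f)-\sum_i\lambda_iC(\pi_i)$ is nonnegative on $P_k$ and positive outside $S_\lambda$. Its mean under any $\lambda$-improving distribution is at most zero, so it vanishes on $S_\lambda$. □

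## 3. Combination Algorithms

### 3.1. Any Number of Solutions

We use the tractable side of the known classification in the following form.

**Theorem A** ([11–13])**.** *If a language contains all unary relations and has no selective pair, then problem (1) over it is solvable in polynomial time.*

In the terminology of those papers, the hypothesis gives a Taylor operation in the conservative clone formed by the supports of the fractional polymorphisms. Feasibility is then tractable [11], and a cyclic fractional polymorphism exists [12]. The algorithm of [13] uses feasibility tests and linear programming, so the weights may be written in binary.

**Lemma 2.** *For every language $\Gamma$, problem (1) is solvable in polynomial time if each variable is restricted to a set containing no selective pair.*

**Proof of Lemma 2.** Order the nonempty sets $L\subseteq D$ containing no selective pair. Let $D'$ consist of the pairs $(L,a)$ with $L$ such a set and $a\in L$. For each $\varphi\in\Gamma$ and each choice of $L_1,\dots,L_r$, define a function equal to $\varphi(a_1,\dots,a_r)$ at $((L_1,a_1),\dots,(L_r,a_r))$ and infinite elsewhere. These functions and all unary relations on $D'$ form a language $\Gamma'$ that expresses the restricted problem.

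Transfer each $f\in S_3$ to $D'$ as follows. If its arguments have the same first component, apply $f$ to the second components. Otherwise return the first argument whose first component is least. The new operations are conservative, and (3) carries over.

On a pair with different first components they act as a minimum, which is not a projection. On a pair with equal first components, one of them is not a projection, by the choice of the sets $L$. Thus Theorem A applies to $\Gamma'$. □

When there is no obstruction, the parents allow us to remove all selective pairs from the lists.

**Algorithm 1.** *Solution of problem $Z_*(\Gamma)$*

Step 1. Set $L'(v)=L(v)$ for all $v$.

Step 2. While some $L'(v)$ contains a selective pair $\{a,b\}$, choose $f\in S_2$ with $f(a,b)=b$ and a parent $p$ with $p(v)=b$. For every variable $u$, replace $L'(u)$ by $\{f(d,p(u)):d\in L'(u)\}$.

Step 3. Solve (1) with the lists $L'$ by Lemma 2.

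**Theorem 1.** *If $\Gamma$ has no obstruction, Algorithm 1 solves $Z_*(\Gamma)$ in polynomial time.*

**Proof of Theorem 1.** The operation $f$ exists because $(a,b)$ is not an obstruction. Conservativity maintains $L'(u)\subseteq L(u)$, so the parent $p$ exists too. No list grows in size, and $L'(v)$ becomes smaller because $f(a,b)=f(b,b)$. Hence there are at most $|V||D|$ iterations.

We show that the lists $L'$ always admit an optimal combination. Let $x$ be one before an iteration, and let $\omega$ be a $(1,0)$-improving distribution with $\omega(f)>0$. Each $g(x,p)$ with $\omega(g)>0$ is a combination, and by (3) their mean cost is at most $C(x)$. They are therefore all optimal. In particular $f(x,p)$ is optimal, and it respects the new lists. □

For example, let $D=\{0,1,*\}$. Take the relation $\{100,010,001,{*}{*}{*}\}$ and finitely many finite-valued costs that are submodular functions of the set of arguments equal to $*$. With a unit cost on $*$, problem (1) contains one-in-three satisfiability and is NP-hard.

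Nevertheless, there is no obstruction. The operation returning $y$ when $x,y\ne *$, and $x$ otherwise, lies in $S_2$. This excludes $(0,1)$ and $(1,0)$. Next, let $x\sqcap y$ be $*$ if $y=*$ and $x$ otherwise, and let $x\sqcup y$ be $y$ if $x=*$ and $x$ otherwise. The uniform distribution on the ternary operations $x\sqcap y$, $x\sqcup y$, $z$ shows that no pair containing $*$ is selective.

### 3.2. Two Solutions

Let $\varphi\in\Gamma$, let $s,t\in\operatorname{dom}\varphi$, and put $\Delta=\{i:s_i\ne t_i\}$. The corresponding *slice* $\psi$ assigns to $X\subseteq\Delta$ the value of $\varphi$ at the tuple that agrees with $t$ on $X$ and with $s$ elsewhere. The *type* of $i\in\Delta$ is $(s_i,t_i)$. For a set of types $\Theta\subseteq D^2$, put

$$\psi^\Theta(X)=\psi\big(X\,\triangle\,\{i\in\Delta:(s_i,t_i)\in\Theta\}\big).$$

Call $\Gamma$ *balanced* if a single $\Theta$ makes all these functions submodular:

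$$\psi^\Theta(X\cap Y)+\psi^\Theta(X\cup Y)\le\psi^\Theta(X)+\psi^\Theta(Y).$$

**Theorem 2.** *If $\Gamma$ is balanced, $Z_2(\Gamma)$ is solvable in polynomial time.*

**Proof of Theorem 2.** Give each variable $v$ on which the parents differ a bit recording whether it follows $x^2$. Complement this bit if $(x^1(v),x^2(v))\in\Theta$. Every term of (1) becomes a submodular function of the bits. Sums of submodular functions of bounded arity, with infinite values allowed, can be minimized in polynomial time [20]. □

For relations with linear costs, balance simply means that the feasible sets of every slice are closed under union and intersection. Indeed, $\Theta=\varnothing$ then works. Conversely, balance makes these sets closed under majority, since majority commutes with complementing bits. Majority with $\varnothing$ or with $\Delta$, both of which are feasible, gives intersection or union.

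This condition holds whenever $|\Delta|\le2$. It therefore holds for all binary relations on any finite domain, and for packing and partitioning constraints. It fails for $x+y+z\ge1$: with $s=100$ and $t=011$, the sets $\{1,2\}$ and $\{1,3\}$ are feasible but $\{1\}$ is not.

### 3.3. Approximate Combination

Now let $\Gamma$ consist of relations. A *request* is a pair $i=(v_i,a_i)$ with $a_i\in L(v_i)$, and it carries a rational reward $w_i\ge0$. We write $x_i$ for $x(v_i)$, and say that $x$ satisfies $i$ if $x_i=a_i$. The aim is to find a combination whose satisfied requests have maximum total reward OPT.

Let $R$ be the total reward of all requests. Each request is satisfied by a parent, so the best parent has reward at least $R/m\ge\mathrm{OPT}/m$.

An operation of arity at least three is a *near-unanimity* operation if it returns $a$ whenever all but at most one of its arguments equal $a$. Put $B_k=\{0,1\}^k\setminus\{(1,\dots,1)\}$. By Post's classification [21,22], each two-element subset of $D$ is of one of three kinds:

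- some conservative polymorphism is a near-unanimity operation on it;
- it is *affine*: the restrictions of the conservative polymorphisms are exactly the sums modulo 2 of an odd number of arguments;
- it is *blocking*: its elements can be named $0,1$ so that all conservative polymorphisms preserve every $B_k$.

In the first two cases some ternary conservative polymorphism is not a projection on the pair. Blocking pairs are the two-element cube term blockers of [23].

Assume that there is no blocking pair. Call a set of requests *consistent* if some combination satisfies it. Since $S_3=P_3$ for relations, no pair is selective, and Lemma 2 tests consistency in polynomial time.

We need two conservative polymorphisms. The first, $\nu$, has some arity $N\ge3$ and is a near-unanimity operation on every non-affine pair. It exists because $f(g(x_{11},\dots,x_{1l}),\dots,g(x_{k1},\dots,x_{kl}))$ is a near-unanimity operation on each pair where $f$ or $g$ is one.

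The second, $h$, equals $x+y+z$ modulo 2 on every affine pair. To construct it, suppose that $h$ works on some affine pairs and $g$ works on a further one. If $h$ fails on the further pair, it is a projection there, and we may assume that it is the first. Then $h(g(x,y,z),g(x,y,z),h(x,y,z))$ works on all these pairs.

**Lemma 3.** *Let $M$ be a minimal inconsistent set with $|M|\ge N$, let $i\in M$, and let a combination $x$ satisfy $M\setminus\{i\}$. Then $\{x_i,a_i\}$ is affine.*

**Proof of Lemma 3.** Suppose it is not. For each $j\in M\setminus\{i\}$ choose a combination $y^j$ satisfying $M\setminus\{j\}$. If no pair $\{y^j_j,a_j\}$ is affine, applying $\nu$ to $x$ and $N-1$ of the $y^j$ gives a combination satisfying $M$.

Otherwise, let $\{y^j_j,a_j\}$ be affine. On this pair $\nu$ is the sum of an odd number of its arguments. Put $x$ in one of those positions and $y^j$ in all remaining positions. The result satisfies $j$ by parity, satisfies $i$ by near-unanimity, and satisfies the other requests of $M$ because both $x$ and $y^j$ do. Both cases contradict inconsistency. □

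Let $K$ be such that every colouring of the edges of the complete graph on $K$ vertices with $|D|^2$ colours has a monochromatic triangle. The algorithm works with a set $T$ of requests and a consistent subset $F$. We write $F+i$ for $F\cup\{i\}$.

A request $i\in T$ is *live* if $F+i$ is consistent. Two live requests *conflict* if $F+i+j$ is inconsistent. Let $L_F(i)$ be the set of values $x_i$ over all combinations satisfying $F$, and put

$$\Phi(F)=\sum_{i\text{ live}}w_iK^{1-|L_F(i)|}.$$

**Algorithm 2.** *Approximate combination*

Step 1. List the inconsistent sets of fewer than $N$ requests. Delete a set of requests meeting all of them, with reward at most $N$ times the minimum possible, by rounding the covering linear program. Let $T$ be the remaining requests, and set $F=\varnothing$.

Step 2. While a live request lies outside $F$, choose an inclusion-maximal set $Q$ of pairwise conflicting live requests outside $F$. Add to $F$ the request $i\in Q$ that maximizes $\Phi(F+i)$.

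Step 3. Return a combination satisfying $F$.

**Theorem 3.** *Let $\Gamma$ consist of relations and have no blocking pair. Algorithm 2 runs in polynomial time, with $m$ part of the input, and obtains reward at least*

$$c\,\big(R-N(R-\mathrm{OPT})\big),$$

*where $N$ and $c>0$ depend only on $\Gamma$. If no pair is affine, one can take $c=1$. The better of its output and the best parent has approximation ratio at least*

$$\min\left\{\frac{1+1/(2N)}{m},\ \frac c2\right\}.\tag{4}$$

**Proof of Theorem 3.** Apart from one linear program, the algorithm needs polynomially many applications of Lemma 2. The requests missed by an optimal combination meet every inconsistent set. Hence $w(T)\ge R-N(R-\mathrm{OPT})$.

Fix an iteration. All combinations below satisfy $F$. If $i$ and $j$ conflict, a minimal inconsistent subset of $F+i+j$ contains both and has at least $N$ elements. Lemma 3 gives:

$$\text{if } i,j\text{ conflict and }x\text{ satisfies }i,\text{ then }\{x_j,a_j\}\text{ is affine.}\tag{5}$$

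This justifies each evaluation of $h$ below.

First, $|Q|<K$. Order $Q$, choose a combination $y^i$ satisfying each $i\in Q$, and colour the pair $i<j$ by $(y^i_j,y^j_i)$. If $i<j<k$ were a monochromatic triangle, $h(y^i,y^j,y^k)$ would satisfy both $i$ and $k$, which is impossible.

Next, let a live request $k$ conflict with some $i\in Q$. We claim that for some $j\in Q$, adding $j$ to $F$ leaves $k$ live and strictly shrinks $L_F(k)$. If $k\in Q$, take $j=k$.

Otherwise, maximality gives $j\in Q$ that does not conflict with $k$. Then $i$ and $j$ conflict. Choose $p$ satisfying $i$, and $r$ satisfying $j$ and $k$. If $L_{F+j}(k)=L_F(k)$, there is $q$ satisfying $j$ with $q_k=p_k$. For $s=h(p,q,r)$ we obtain

$$s_k=h(p_k,p_k,a_k)=a_k,\qquad s_j=h(p_j,a_j,a_j)=p_j.$$

Since $i$ and $k$ conflict, $s_i\ne a_i=p_i$. By conservativity, $s_i=u_i$ for some $u\in\{q,r\}$. Now $h(p,s,u)$ takes the value $h(a_i,u_i,u_i)=a_i$ at $v_i$, and the value $h(p_j,p_j,a_j)=a_j$ at $v_j$. This contradicts the conflict of $i$ and $j$ and proves the claim.

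Thus, for one of the fewer than $K$ choices in $Q$, the contribution of $k$ to $\Phi$ is multiplied by at least $K$. The contribution of a request conflicting with no member of $Q$ never decreases. The mean of $\Phi(F+i)$ over $i\in Q$ is therefore at least $\Phi(F)$.

Initially $\Phi\ge K^{1-|D|}w(T)$, and at the end $\Phi=w(F)$. This proves the bound with $c=K^{1-|D|}$. If no pair is affine, (5) excludes all conflicts, and the final $F$ is $T$.

Finally, if $\mathrm{OPT}\le(1-\frac1{2N})R$, the best parent attains the first ratio in (4). Otherwise the algorithm obtains at least $cR/2$. □

## 4. NP-Hardness of Combination

### 4.1. Three Solutions

A reduction to the combination problem must supply the parents without solving the instance from which it starts. The following construction does so.

Name two elements of $D$ as $0$ and $1$. Let $J$ be a weighted ternary indicator instance with two properties: the three projections are optimal combinations, and every optimal combination acts on $\{0,1\}$ as the conjunction of a nonempty set of its arguments. In an instance built from copies of $J$, call a combination *tight* if it is optimal on every copy.

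**Lemma 4.** *Let $m\ge3$, and let $H_1,\dots,H_m$ be hypergraphs with nonempty edges and disjoint vertex sets. In polynomial time one can build an instance from copies of $J$, whose variables include all the vertices, and $m$ parents such that:*

*(a) parent $t$ equals $1$ on the vertices of $H_t$ and $0$ on the other vertices;*

*(b) on each copy of $J$ the parents are projections, and all three projections occur;*

*(c) a vertex set $U$ is the set of vertices with value $1$ in some tight combination if and only if $U$ contains an edge of at most one of the hypergraphs.*

**Proof of Lemma 4.** Write $100$ for the variable $(1,0,0)$ of $J$, and similarly for the others. We use two kinds of blocks.

An *exclusion block* on $(x,y)$ is a copy of $J$ with $100$ identified with $x$ and $010$ with $y$. No conjunction gives $x=y=1$. The three projections give the other three pairs of values.

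An *implication block* on $(x,y,z)$ consists of copies $J_1,J_2,J_3$, whose variables $100$ are identified with $x,y,z$, respectively. In addition, $J_1$ and $J_3$ share their variable $110$, and $J_2$ and $J_3$ share their variable $101$. If all three copies carry conjunctions and $x=y=1$, then both shared variables equal $1$, and hence $z=1$.

Every Boolean triple other than $(1,1,0)$ extends to this block by projections. Use $\pi_1$ on each copy whose variable $100$ is to equal $1$, and fill the remaining copies as follows:

- if $z=1$, use $\pi_2$ on $J_1$ and $\pi_3$ on $J_2$;
- if $z=y=0$, use $\pi_2$;
- if $(x,y,z)=(0,1,0)$, use $\pi_3$.

Thus the block expresses $x\wedge y\Rightarrow z$.

Introduce a variable $z_t$ for each $t$. For every edge $\{v_1,\dots,v_k\}$ of $H_t$, put $g_1=v_1$ and introduce variables $g_2,\dots,g_k$. Add implication blocks on $(g_{i-1},v_i,g_i)$ for $2\le i\le k$, and on $(g_k,g_k,z_t)$. For all $s<t$, add an exclusion block on $(z_s,z_t)$.

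Parent $t$ equals $1$ on the vertices, the variables $g_i$ and the variable $z_t$ belonging to $H_t$. It equals $0$ on those belonging to the other hypergraphs. On all copies in the implication blocks of $H_t$, parent $t$ uses $\pi_1$, parent $t+1$ (modulo $m$) uses $\pi_2$, and the others use $\pi_3$. On the exclusion block $(z_s,z_t)$, parent $s$ uses $\pi_1$, parent $t$ uses $\pi_2$, and the others use $\pi_3$. These choices agree on identified variables, and $m\ge3$, so (a) and (b) hold.

In a tight combination, an edge of $H_t$ inside $U$ forces $z_t=1$, and at most one $z_t$ equals $1$. Conversely, given $U$ as in (c), set $g_i=v_1\wedge\dots\wedge v_i$, and set $z_t=1$ exactly when $U$ contains an edge of $H_t$. Every block then extends by projections. □

**Theorem 4.** *Let $\Gamma$ be any language. If $\Gamma$ has no obstruction, $Z_*(\Gamma)$ is solvable in polynomial time. Otherwise it is NP-complete to decide whether three given feasible solutions have a combination cheaper than each of them, and $Z_m(\Gamma)$ is NP-hard for every $m\ge3$.*

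**Proof of Theorem 4.** The first assertion is Theorem 1. For the second, membership in NP is clear. Name an obstruction $(1,0)$. By Lemma 1, there is an instance $J$ whose optimal combinations form $S_3$. They are projections on $\{0,1\}$, so Lemma 4 applies.

Let $J'$ be the binary indicator instance given by Lemma 1 for $\lambda=(1,0)$. In it, $\pi_1$ is optimal and every optimal combination has $f(1,0)=1$. Let $q$ be a cheapest member of $P_2$ with $q(1,0)=0$; the projection $\pi_2$ shows that one exists. Scale $J'$ so that $C(q)-C(\pi_1)=1$.

We reduce from the question whether a graph $G$ on $n$ vertices has an independent set of size $k$, where $1\le k\le n$. Apply Lemma 4 with $m=3$. Let $H_1=G$, let $H_2$ have one vertex $u$ and the edge $\{u\}$, and let $H_3$ be empty. Put $w(v)=1$ on $G$ and $w(u)=n-k+1$. The total weight is at most $2n$.

Attach to each vertex $v$, including $u$, a copy of $J'$ multiplied by $w(v)$, identifying its variable $(1,0)$ with $v$. Extend each parent to this copy by $\pi_1$ or $q$, according as its value at $v$ is $1$ or $0$. Any combination restricts there to a member of $P_2$. The least cost of the copy is therefore a constant minus $w(v)x(v)$.

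Scale the copies of $J$ so that a non-optimal combination of any copy incurs an extra cost greater than $2n$. Up to a common constant, the best tight combination with vertex set $U$ now costs $-w(U)$, and every other combination either has the same vertex set as a tight one that is no more expensive or has positive cost. The best parent costs $-n$.

A cheaper combination thus exists exactly when some tight combination has $w(U)>n$. By Lemma 4(c), this means that $u\in U$ and $U\setminus\{u\}$ is an independent set of size at least $k$. Repeating parents gives the assertion for $m>3$. □

**Corollary 1.** *If $\Gamma$ has linear costs, then either problem (1) is solvable in polynomial time without any given solutions, or $Z_3(\Gamma)$ is NP-hard.*

**Proof of Corollary 1.** Apply (3), with $\lambda=(1,0)$, to the unary function that is $0$ at $a$ and $1$ elsewhere. It gives $f(a,b)=a$ for all $f\in S_2$. Hence every selective pair yields an obstruction. If there is no selective pair, Lemma 2 applies with every list equal to $D$. □

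### 4.2. Two Solutions

The next proof uses a graph on ordered pairs of values, an idea from [9,10].

**Theorem 5.** *If $\Gamma$ has linear costs and is not balanced, $Z_2(\Gamma)$ is NP-hard.*

**Proof of Theorem 5.** Identify sets with their 0–1 vectors. Call two distinct sets $X,Y\in\operatorname{dom}\psi$ a *tie* of a set function $\psi$ if they are the only minimizers of $\psi+\ell$ for some rational linear function $\ell$.

1\. We first show that $\psi$ is submodular if the two sets of every tie are comparable. Take $X,Y\in\operatorname{dom}\psi$ with midpoint $z$. Minimize the mean of $\psi$ over distributions on $\operatorname{dom}\psi$ with mean $z$. Linear programming duality gives $\ell$ such that $z$ lies in the convex hull $P$ of the minimizers of $\psi+\ell$.

Perturbing $\ell$ shows that the ends of every edge of $P$ form a tie. Let $P'$ be the face of $P$ spanned by its vertices between $X\cap Y$ and $X\cup Y$. It contains $z$.

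No edge joins sets of equal size, so $P'$ has a unique vertex of maximum size. Every other vertex has a neighbour in $P'$ of larger size, which must be a superset. Hence the largest vertex contains all vertices of $P'$. Since $z\in P'$, it equals $X\cup Y$. In the same way, $X\cap Y$ is a vertex of $P'$. Both sets minimize $\psi+\ell$, which gives the submodular inequality.

2\. Form a multigraph on the types, with loops allowed. For every tie $X,Y$ of a slice and all distinct $i,j\in X\triangle Y$, join the types of $i$ and $j$. Call this edge *odd* if exactly one of $i,j$ lies in $X$.

If every closed walk has an even number of odd edges, there is a set $\Theta$ such that the odd edges are exactly those with one end in $\Theta$. Complementing the types in $\Theta$ then makes every tie comparable. By part 1, $\Gamma$ is balanced. Hence some closed walk $\alpha_0,\dots,\alpha_l=\alpha_0$ has an odd number of odd edges.

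3\. Take distinct variables $u_0,\dots,u_l$, and give $u_j$ the pair of parent values $\alpha_j$. For the $j$th edge of the walk, add the corresponding term together with the linear costs of its tie. Put $u_{j-1},u_j$ in its two designated positions and new variables elsewhere. The tuples $s,t$ of the slices define two feasible parents.

Let $y_j\in\{0,1\}$ record whether $u_j$ follows the second parent. Each piece has two minimizers. They give the two pairs with $y_{j-1}\ne y_j$ if the edge is odd, and the two pairs with $y_{j-1}=y_j$ otherwise.

The least total cost $g(y_0,y_l)$ is therefore minimized exactly at $(0,1)$ and $(1,0)$. The parents show that $g(0,0)$ and $g(1,1)$ are finite. So $g$ is an affine function plus a positive multiple of $y_0y_l$.

Given a graph $G$, take a variable of type $\alpha_0$ for each vertex and a copy of this construction for each edge. After scaling and adding linear costs, the objective is, up to a constant,

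$$2\sum_{uv\in E(G)}y_uy_v-\sum_vy_v.$$

Its minimum is minus the independence number of $G$. □

### 4.3. Approximate Combination

A vertex set of a hypergraph is independent if it contains no edge.

**Theorem B** ([24])**.** *For every $\eta>0$ there is $k\ge3$ for which the following is NP-hard. Given a $k$-uniform hypergraph with nonnegative vertex weights of sum $1$, distinguish the case in which some independent set has weight at least $1-\eta$ from the case in which all have weight at most $\eta$.*

Call a pair *conjunctive* if its elements can be named $0,1$ so that every conservative polymorphism acts on it as a conjunction of some of its arguments.

**Theorem 6.** *Let $\Gamma$ consist of relations, and fix $m\ge3$.*

*(a) If $\Gamma$ has a conjunctive pair, then for every $\varepsilon>0$ it is NP-hard to find a combination of $m$ solutions with reward at least $(1/m+\varepsilon)\,\mathrm{OPT}$.*

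*(b) If $|D|=2$ and $D$ is not conjunctive, a polynomial-time algorithm attains a ratio strictly greater than $1/m$.*

**Proof of Theorem 6.** (a) Let $J$ be the ternary indicator instance. All its combinations have cost zero, so Lemma 4 applies and every combination is tight. Let $H_1,\dots,H_m$ be copies of a hypergraph from Theorem B, and reward the value $1$ at each vertex by its weight.

In the first case of Theorem B, $\mathrm{OPT}\ge m(1-\eta)$. In the second, $\mathrm{OPT}\le1+(m-1)\eta$. For small $\eta$, the ratio $1/m+\varepsilon$ distinguishes these cases.

(b) The idempotent polymorphisms of a finite set of Boolean relations are all conjunctions, or are all disjunctions, or include a near-unanimity operation, or form the affine clone [21,22]. The first two cases are excluded. In the third, use (4) with $c=1$.

In the fourth, the combinations form an affine space over $\mathrm{GF}(2)$. A uniformly random point satisfies each request with probability at least $1/2$. Gaussian elimination and conditional expectations give reward at least $R/2$ deterministically. □

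In the three-index axial assignment problem, one chooses triples from $I\times J\times K$, for three disjoint index sets of equal size, so that each index is covered exactly once. A combination in the sense of [8] uses only triples of the given solutions. This problem restricts how its equations share variables, so it needs a further reduction.

**Corollary 2.** *For every $m\ge3$ and $\varepsilon>0$, it is NP-hard to approximate within $1/m+\varepsilon$ the maximum-weight combination of $m$ three-index axial assignments with nonnegative weights.*

**Proof of Corollary 2.** The only polymorphisms of the Boolean equation $x+y+z=1$, with integer addition, are projections. Take a system of such equations from the proof of Theorem 6(a). We arrange it in three layers.

Put the original equations in layer 3. Replace a variable with $r\ge1$ occurrences by copies $x_1,\dots,x_r$. For $i<r$, add a variable $y_i$, the equation $x_i+y_i=1$ in layer 1, and the equation $y_i+x_{i+1}=1$ in layer 2. Each variable now occurs at most once in each layer.

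Take three copies of this system, shifting the layers of copy $d\in\{0,1,2\}$ by $d$ modulo 3. For each variable $z$ and each layer $l$ that it misses, add a variable $z'$ and the equations $z^{(d)}+z'=1$ in layers $l+d$.

Each variable now lies in exactly one equation of each layer, and two variables share at most one equation. Regard equations as indices and variables as triples. Old solutions extend by copying, and new solutions restrict to old ones on copy $0$. The layers have equal size because a solution exists. Put each reward on one representative of its variable in copy $0$.

Finally, a triple used by all parents is forced, since no other triple meeting it is allowed. The two notions of combination therefore agree, and the attainable rewards are unchanged. □

Subtracting the weights from a constant shows that exact minimization is also NP-hard for these $m$.

The last theorem shows that the hypothesis of Theorem 3 is necessary for its reward bound, unless P = NP.

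**Theorem 7.** *Let $\Gamma$ consist of relations and have a blocking pair. For every $0<\varepsilon<1/2$, with $m$ part of the input, it is NP-hard to distinguish $\mathrm{OPT}\ge(1-\varepsilon)R$ from $\mathrm{OPT}\le\varepsilon R$.*

**Proof of Theorem 7.** Take a $k$-uniform hypergraph from Theorem B with $\eta=\varepsilon$. List $B_k$ as $s^1,\dots,s^l$. For each edge take a copy of the indicator instance of arity $l$, and identify its variable $(s^1_i,\dots,s^l_i)$ with the $i$th vertex of the edge.

Every independent set defines a feasible solution: give its vertices the value $1$, give the other vertices $0$, and use $\pi_j$ on each copy whose edge has pattern $s^j$. As parents take the solutions defined by all sets of fewer than $k$ vertices. There are polynomially many, and every projection occurs on every copy.

A combination restricts to a conservative polymorphism on each copy. This polymorphism preserves $B_k$, so the vertices with value $1$ form an independent set. Conversely, every independent set arises from a combination. Reward the value $1$ at each vertex by its weight. Then $R=1$, and OPT is the largest weight of an independent set. □

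## 5. Conclusions

Assume P ≠ NP. For a finite language on a finite domain, optimal combination becomes NP-hard at two solutions, at three, or never. With linear costs, it becomes hard at two exactly for unbalanced languages, and it never becomes hard exactly when the original problem is polynomial. For Boolean relations, nonnegative rewards and $m\ge3$, selection has the optimal worst-case ratio exactly when the domain is conjunctive.

Several questions remain. On larger domains, Theorems 3 and 6 do not decide in all cases whether the ratio $1/m$ can be improved. Our explicit criterion for two solutions requires linear costs. Finally, the classification does not cover global constraints such as Hamiltonicity, or general restrictions on how constraints share variables.
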